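# Sharp Sample Complexity and Overparameterization Bounds for Projection-Free Neural Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study temporal difference learning with a two-layer ReLU network on a general state space. Cayci, Satpathi, He and Srikant proved that the projection-free algorithm reaches error $\epsilon$ with $O(\epsilon^{-6})$ samples and width $\widetilde O(\epsilon^{-6})$. For the same algorithm and assumptions, we show that $O(\epsilon^{-4})$ samples suffice with high probability, even along a single Markov trajectory. Among dimension-free bounds, ours is minimax optimal in the accuracy, the discount factor and the norm of the value function. In each fixed dimension $d$, a wider network needs only $\widetilde O(\epsilon^{-4+2/d})$ independent samples. We also prove that the width exponent 6 cannot be lowered for the early-stopped algorithm with standard initialization, whereas width $O(\epsilon^{-2})$ suffices after rescaling the initialization.

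## I. Introduction

Temporal difference (TD) learning with a neural network is a standard method of policy evaluation. Nonlinear TD learning can diverge [2], and most finite-time analyses prevent this by projecting the weights after each step.

Cayci et al. [1] showed that a wide ReLU network needs no projection. Their guarantee costs $\epsilon^{-6}$ samples and $\epsilon^{-6}$ neurons, compared with $\epsilon^{-4}$ and $\epsilon^{-2}$ under max-norm regularization. We show that the gap in samples comes from the analysis, while the gap in width belongs to the algorithm.

### A. Main Contributions

- **Optimal dimension-free sample complexity.** Theorem 1 improves the sample bound of [1, Theorem 1] by a factor $\epsilon^{-2}$ and makes the dependence on the failure probability logarithmic. Theorem 4 gives a matching lower bound for all estimators.
- **Markovian data.** Theorem 1 also holds along one trajectory, with the mixing time appearing only in a lower-order term.
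- **An exponent below 4.** Theorem 2 gives $\widetilde O(\epsilon^{-4+2/d})$ samples in dimension $d$, with no eigenvalue or density assumption.
- **The width exponent.** Theorem 5 gives a three-state problem on which early-stopped projection-free learning fails at width $\epsilon^{-p}$, for each $p\in(2,6)$. Max-norm regularization succeeds at these widths, and so does a larger initialization.

### B. Comparison with Previous Results

Table I measures error in the unsquared $L^2(\pi)$ norm. It assumes $1\le\bar\nu\le\Gamma:=1/(1-\gamma)$ and omits logarithms. Here $\bar\nu$ is the norm bound in Assumption 2 and $\delta$ is the failure probability.

| Result | Regularization | Width | Samples |
|---|---|---|---|
| [1, Thm. 1] | early stopping | $\bar\nu^8\Gamma^6\epsilon^{-6}\delta^{-4}$ | $\bar\nu^6\Gamma^4\epsilon^{-6}\delta^{-2}$ |
| [1, Thm. 2] | max-norm | $\bar\nu^2(\bar\nu^2+d)\Gamma^2\epsilon^{-2}$ | $\bar\nu^4\Gamma^2\epsilon^{-4}$ |
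| Theorem 1 | early stopping | $\bar\nu^8\Gamma^3\epsilon^{-6}$ | $\bar\nu^4\Gamma\epsilon^{-4}$ |
| Theorem 1, rescaled initialization | early stopping | $\bar\nu^2\Gamma\epsilon^{-2}$ | $\bar\nu^4\Gamma\epsilon^{-4}$ |
| Theorem 2 (dependence on $\epsilon$ only) | early stopping | $\epsilon^{-12}$ | $\epsilon^{-4+2/d}$ |
| Theorem 3 | max-norm | $\bar\nu^4\Gamma\epsilon^{-2}$ | $\bar\nu^4\Gamma\epsilon^{-4}$ |

*Table I. Bounds for independent samples. We quote the arXiv version of [1]. Its Theorem 2 is listed with the dependence on $\Gamma$ that its proof gives.*

Projected Neural TD has sample complexity $\widetilde O(\epsilon^{-4})$, up to an approximation error [3], [4], [5]. Ke, Wen and Zhang [6] obtain $\widetilde O(\epsilon^{-2})$ using projection, smooth activations and a lower bound on the nonzero eigenvalues of the feature covariance. Theorem 4 shows that a dimension-free rate of that order needs an additional assumption.

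For unprojected *linear* TD, Lee and Orabona [7] prove a high-probability $\widetilde O(\epsilon^{-4})$ bound. They do not assume realizability, and the mixing time multiplies their rate. Kobeissi and Berthier [8] obtain a fast linear rate proportional to the number of parameters. Kernel methods are analyzed in [9], [10]. These results do not control the changing features of a finite ReLU network.

Our upper bounds borrow the following ideas:

- The comparison point and the stopped drift argument come from [1], which builds on [11].
- Counting activation changes in a Euclidean ball appears in [12], and rescaling is the lazy-training device of [13].
- Our drift identity is a pathwise form of the Dirichlet identity of [14], [15]. Telescoping along a trajectory is in the spirit of [16].
- Lemma 3 is a total-variance bound of the kind used in [17], and the blocking in Step 3 follows [18].
- Effective-dimension analysis of averaged iterates is known from regression [19].

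The main difference from [1] is that we control the Euclidean distance of the whole weight vector instead of each neuron.

### C. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|f\|_\pi^2=\int f^2d\pi$. Unless stated otherwise, $C$ is an absolute constant that may change from line to line. It never depends on the constants $K,c$ of Theorem 1.

## II. System Model

Consider an ergodic Markov chain on $\mathcal X\subset\mathbb R^d$ with kernel $P$ and stationary law $\pi$. The reward is $r:\mathcal X\to[0,1]$ and the discount factor is $\gamma\in(0,1)$. The value function is the bounded solution of $V=r+\gamma PV$.

**Assumption 1.** $\|x\|\le1$ for all $x\in\mathcal X$.

We observe pairs $(x_t,x_t')$ with $x_t'\sim P(x_t,\cdot)$, together with $r(x_t)$, in one of two models.

- **Independent sampling**, as in [1]: the pairs are i.i.d. and $x_t\sim\pi$.
- **Markovian sampling:** $x_{t+1}=x_t'$, and $x_0$ is arbitrary.

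### A. Neural Network Architecture for Value Function Approximation

For even $m$ and $\sigma(u)=\max\{u,0\}$, let
$$Q(x;W)=\frac1{\sqrt m}\sum_{i=1}^m a_i\sigma(W_i^\top x),\qquad \nabla_{W_i}Q(x;W)=\frac{a_i}{\sqrt m}\mathbf 1\{W_i^\top x\ge0\}\,x .$$
A bias is modelled by a constant coordinate of $x$. Our upper bounds do not need one, and both of our hard instances have one.

**Symmetric initialization.** For $i\le m/2$, draw uniform signs $a_i$ and vectors $w_i\sim N(0,I_d)$, independently of each other and of the data. Set $a_{i+m/2}=-a_i$, $w_{i+m/2}=w_i$ and $W_i(0)=\kappa w_i$, where $\kappa>0$. The initialization of [1] is $\kappa=1$.

**Function class.** We use the class of [1].

**Assumption 2.** There is $v:\mathbb R^d\to\mathbb R^d$ with $\sup_w\|v(w)\|\le\bar\nu$ such that
$$V(x)=\mathbb E_{w\sim N(0,I_d)}\big[v(w)^\top x\,\mathbf 1\{w^\top x\ge0\}\big]\quad\text{for all }x\in\mathcal X.$$

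It follows that $0\le V\le B$, where $B:=\min\{\bar\nu,1/(1-\gamma)\}$.

## III. Neural Temporal Difference Learning Algorithms

Write $Q_t=Q(\cdot;W(t))$ and $\Delta_t=r(x_t)+\gamma Q_t(x_t')-Q_t(x_t)$. Both algorithms are those of [1].

1. **Projection-free Neural TD (PF-NTD)** sets $W(t+1)=W(t)+\alpha\Delta_t\nabla Q_t(x_t)$.
2. **Max-norm regularized Neural TD (MN-NTD)** takes the same step and then projects each $W_i$ onto the ball of radius $R/\sqrt m$ around $W_i(0)$.

The output is $\overline Q_T=Q(\cdot;\widehat W)$, where $\widehat W=T^{-1}\sum_{t<T}W(t)$.

## IV. Main Results

Assumptions 1 and 2 hold throughout. For $\delta\in(0,1)$, put $\Lambda=\log(8/\delta)$.

### A. Performance of Projection-Free Neural TD Learning

**Theorem 1.** There are absolute constants $K\ge1$ and $c\in(0,1)$ with the following property. Let $0<\epsilon\le B$ and
$$m\ge c^{-3}\max\Big\{\frac{\bar\nu^8}{\kappa^2(1-\gamma)^3\epsilon^6},\ \frac{\bar\nu^2\Lambda}{(1-\gamma)\epsilon^2}\Big\},\qquad \alpha\le\frac{c\,\epsilon^2}{B^2\Lambda},\qquad T=\Big\lceil\frac{K\bar\nu^2}{\alpha(1-\gamma)\epsilon^2}\Big\rceil .$$
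Under Markovian sampling, suppose also that $\alpha\le c\min\{1-\gamma,1/(\tau\Lambda)\}$, where the integer $\tau\ge1$ satisfies $\sup_x\|P^\tau(x,\cdot)-\pi\|_{TV}\le c\epsilon^2/\bar\nu^2$. Then PF-NTD satisfies
$$\mathbb P\big(\|\overline Q_T-V\|_\pi\le\epsilon\big)\ge1-\delta .$$

With the largest permitted step-size, independent sampling needs
$$T=O\Big(\frac{\bar\nu^2B^2\Lambda}{(1-\gamma)\epsilon^4}\Big).\tag{1}$$
Markovian sampling adds $O\big(\bar\nu^2\Gamma(\Gamma+\tau\Lambda)\epsilon^{-2}\big)$. If $\kappa\ge\bar\nu^3\Gamma\epsilon^{-2}$, the width requirement is $O(\bar\nu^2\Gamma\Lambda\epsilon^{-2})$.

**Theorem 2.** Fix $d\ge2$, $\gamma$, $\bar\nu$ and $\delta$, and consider independent sampling with $\kappa=1$. There is $C_1=C_1(d,\gamma,\bar\nu,\delta)$ such that the following holds for $0<\epsilon\le1/2$. For a step-size and a horizon
$$T\le C_1\epsilon^{-4+2/d}\log(1/\epsilon)$$
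that depend only on these five parameters, PF-NTD with any $m\ge C_1\epsilon^{-12}$ satisfies $\mathbb P(\|\overline Q_T-V\|_\pi\le\epsilon)\ge1-\delta$.

### B. Performance of Max-Norm Regularized Neural TD Learning

**Theorem 3.** Under independent sampling with $\kappa=1$, Theorem 1 holds for MN-NTD with $R=\bar\nu$ when its width condition is replaced by
$$m\ge\frac{\bar\nu^2(\bar\nu^2+\Lambda)}{c(1-\gamma)\epsilon^2}.$$

### C. Lower Bounds

**Theorem 4.** Let $\gamma\in[1/2,1)$, $\bar\nu>0$ and $0<\epsilon\le B/600$. There is an absolute constant $c_0>0$ such that the following holds in either sampling model. For every estimator $\widehat V$ using
$$T\le\frac{c_0\bar\nu^2B^2}{(1-\gamma)\epsilon^4}$$
samples, some problem satisfying Assumptions 1 and 2, with $d\le\bar\nu^2/\epsilon^2$, has $\mathbb P(\|\widehat V-V\|_\pi>\epsilon)\ge1/3$.

**Theorem 5.** Let $\gamma=2/3$, $d=\bar\nu=3$, $\kappa=1$ and $m^{-1/2}\le\epsilon\le m^{-1/6}(\log m)^{-3}$. There is a three-state problem satisfying Assumptions 1 and 2 on which PF-NTD, with independent samples and any $\alpha\le(\log m)^{-2}$, satisfies
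$$\|\overline Q_T-V\|_\pi>\epsilon\quad\text{for all }\ 1\le T\le\frac{\sqrt m}{\alpha\,\epsilon\,(\log m)^4}$$
with probability $1-o(1)$ as $m\to\infty$, uniformly in $\epsilon$ and $\alpha$.

### D. Remarks

*Samples.* At constant confidence, (1) and Theorem 4 match up to an absolute constant. Thus no regularization improves on the dimension-free sample complexity of PF-NTD.

*Width.* Theorem 1 and [1, Theorem 1] both stop at $\alpha T\asymp\epsilon^{-2}$. Theorem 5 covers this horizon for $m\asymp\epsilon^{-p}$ with any $p\in(2,6)$. So at $\kappa=1$ the exponent 6 cannot be lowered in either theorem.

*Limitations.* Theorem 5 does not exclude success after much longer training. We do not claim that the exponents in Theorem 2 are optimal.

## V. Analysis of the Neural TD Learning Algorithm

This section proves Theorem 1. The other theorems are proved in Appendices B–E.

**Definition 1.** Let $\overline W_i=W_i(0)+a_iv(w_i)/\sqrt m$ and $\theta_t=W(t)-\overline W$. Define
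$$t_1=\inf\{t:\|\theta_t\|>2\bar\nu\}.$$

Put $e_t=Q_t-V$. We have $\|\theta_0\|\le\bar\nu$, $Q_0=0$ and $\|\nabla Q\|\le1$, and $Q(x;\cdot)$ is 1-Lipschitz. Hence $|e_t|\le4\bar\nu$ for $t<t_1$. The parameters satisfy
$$\alpha\Lambda\le c,\qquad (1-\gamma)T\ge\Lambda,\qquad K\bar\nu^2\le\alpha T(1-\gamma)\epsilon^2\le2K\bar\nu^2.\tag{2}$$

Let $\mathbb E_t$ condition on the initialization and the pairs with index below $t$. Under Markovian sampling it also conditions on $x_t$. We use three standard tools.

- **(F)** Let $d_t$ be martingale differences with $|d_t|\le a$, and let $0<\lambda\le1/a$. With probability at least $1-e^{-u}$, for all $n$,
$$\sum_{t<n}d_t\le\lambda\sum_{t<n}\mathbb E_td_t^2+u/\lambda.$$
This form of Freedman's inequality follows from $e^y\le1+y+y^2$ on $[-1,1]$ and Ville's inequality. We take $u=\Lambda$ unless stated otherwise.
- **(J)** If $\mathbb Ee^{Y_j}\le2$ for all $j$, then any fixed weighted average of the $Y_j$ is at most $2\Lambda$ with probability at least $1-e^{-\Lambda}$. This follows from the inequalities of Jensen and Markov and needs no independence.
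- **(P)** (Pinelis [20].) For a sum $M$ of $n$ Euclidean martingale differences with $\|d_t\|\le a$, we have $\mathbb P(\|M\|\ge u)\le2e^{-u^2/(2na^2)}$. If also $\sum_t\mathbb E_t\|d_t\|^2\le b^2$ almost surely, then $\mathbb P(\|M\|\ge u)\le2e^{-u^2/(2b^2+2au/3)}$.

The proof applies (F) and (J) at most eight times in total, so the failure probability is at most $\delta$.

**Proof outline.**

1. We prove a pathwise drift bound with two negative terms.
2. These terms absorb the fluctuations, which gives $t_1>T$ and bounds the errors at the sampled states.
3. We pass from the sampled states to $\|\cdot\|_\pi$.

### A. Step 1: Lyapunov Drift Bound

The first lemma is proved in Appendix A.

**Lemma 1.** There is a function $\rho\ge0$ on $\mathcal X$, determined by the initialization, such that for all $x$ and all $W$ with $\|W-\overline W\|\le2\bar\nu$:

(a) $|Q(x;W)-V(x)-\nabla Q(x;W)^\top(W-\overline W)|\le\rho(x)$;

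(b) $|Q(x;W)-V(x)-\nabla Q_0(x)^\top(W-\overline W)|\le\rho(x)$;

(c) $\bar\nu\|\nabla Q(x;W)-\nabla Q_0(x)\|\le\rho(x)$.

For any fixed $T$, with probability at least $1-\delta/4$,
$$\|\rho\|_\pi^2+\frac1T\sum_{t<T}\rho(x_t)^2\le C\bar\nu^2\Big[\Big(\frac{\bar\nu^2}{\kappa^2m}\Big)^{1/3}+\frac\Lambda m\Big].\tag{3}$$

At the width in Theorem 1, the right side of (3) is at most $Cc(1-\gamma)\epsilon^2$.

Define
$$y_t=e_t(x_t),\quad y_t'=e_t(x_t'),\quad b_t=\gamma y_t'-y_t,\quad h_t=\nabla Q_t(x_t)^\top\theta_t,\quad \xi_t=\gamma\big(V(x_t')-PV(x_t)\big).$$
Then $\Delta_t=\xi_t+b_t$ and $|\xi_t|\le B$. Moreover, $\xi_t$ has mean zero given the past and $x_t$. Set
$$D_t=(1-\gamma)y_t^2+\tfrac12b_t^2,\qquad Y_t=\gamma^2(y_t'^2-y_t^2).$$

**Lemma 2 (Drift bound).** If $\alpha\le1/8$ and $t<t_1$, then
$$\|\theta_{t+1}\|^2\le\|\theta_t\|^2+\alpha\big[-D_t+Y_t+2\xi_th_t+4\rho(x_t)^2+2\alpha\xi_t^2\big].$$

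*Proof.* The update gives $\|\theta_{t+1}\|^2\le\|\theta_t\|^2+2\alpha(\xi_t+b_t)h_t+\alpha^2\Delta_t^2$. Squaring $b_t+y_t=\gamma y_t'$ gives
$$2b_ty_t=Y_t-(1-\gamma^2)y_t^2-b_t^2 .$$
By Lemma 1(a), $2b_t(h_t-y_t)\le b_t^2/4+4\rho(x_t)^2$. Finally, $\alpha\Delta_t^2\le2\alpha\xi_t^2+b_t^2/4$. Add these and use $1-\gamma^2\ge1-\gamma$. ∎

### B. Step 2: Stopping Time $t_1>T$ with High Probability

The next lemma, also proved in Appendix A, gives the sharp dependence on $\gamma$.

**Lemma 3.** If $(1-\gamma)T\ge\Lambda$, then with probability at least $1-\delta/4$,
$$\sum_{t<T}(\xi_t^2+\mathbb E_t\xi_t^2)\le C(1-\gamma)B^2T .$$

Let $n=\min\{t_1,T\}$. In this step, all martingale differences are multiplied by the predictable indicator $\mathbf 1\{t<t_1\}$. Lemmas 1 and 3, with (2), give
$$\alpha\sum_{t<T}\rho(x_t)^2\le CKc\bar\nu^2,\qquad \alpha^2\sum_{t<T}(\xi_t^2+\mathbb E_t\xi_t^2)\le CKc\bar\nu^2/\Lambda.\tag{4}$$

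**Bounding $\sum\xi_th_t$.** Before $t_1$ we have $|h_t|\le2\bar\nu$, so $|\alpha\xi_th_t|\le2\alpha\bar\nu^2$. Apply (F) with $\lambda=\Lambda/(\sqrt c\,\bar\nu^2)$, which is admissible for $c\le1/4$. By (4),
$$\alpha\sum_{t<n}\xi_th_t\le CK\sqrt c\,\bar\nu^2.\tag{5}$$

**Bounding $\sum Y_t$.** We claim that
$$\sum_{t<n}Y_t\le\frac12\sum_{t<n}D_t+C\bar\nu^2\Lambda+2\alpha\sum_{t<n}\xi_t^2.\tag{6}$$

Under independent sampling, stationarity gives $\mathbb E_tY_t=0$. Since $\gamma(y_t'-y_t)=b_t+(1-\gamma)y_t$, we have $Y_t^2\le256\bar\nu^2D_t$. Also $D_t\le C\bar\nu^2$. So $Y_t-D_t/2$ is bounded by $C\bar\nu^2$, has conditional mean $-\mathbb E_tD_t/2$, and has conditional variance at most $C\bar\nu^2\mathbb E_tD_t$. Apply (F) to its centered version, with $\lambda$ a small absolute multiple of $\bar\nu^{-2}$. The mean cancels the variance term, which proves (6).

Under Markovian sampling, $|y_t'-y_{t+1}|\le\alpha|\Delta_t|$. Therefore, for $c\le1/16$,
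$$\gamma^2(y_t'^2-y_{t+1}^2)\le2\alpha|b_t+y_t||b_t+\xi_t|\le\alpha(4b_t^2+2y_t^2+2\xi_t^2)\le\tfrac12D_t+2\alpha\xi_t^2 .$$
Sum over $t<n-1$. The remaining term $\gamma^2(y_{n-1}'^2-y_0^2)$ is at most $16\bar\nu^2$, which proves (6).

**Conclusion.** Sum Lemma 2 and insert (4)–(6). If $c$ is small enough in terms of $K$, then
$$\|\theta_n\|^2+\frac\alpha2\sum_{t<n}D_t\le(1+CK\sqrt c)\bar\nu^2\le2\bar\nu^2 .$$
This rules out $n=t_1$. Hence $t_1>T$, and by (2),
$$\sum_{t<T}(y_t^2+b_t^2)\le12T\epsilon^2/K.\tag{7}$$

### C. Step 3: Error Bound

We show that
$$\frac1T\sum_{t<T}\|e_t\|_\pi^2\le C(K^{-1}+c)\epsilon^2.\tag{8}$$

**Independent sampling.** Apply (F) to $(\|e_t\|_\pi^2-y_t^2)\mathbf 1\{t<t_1\}$ with $\lambda=1/(32\bar\nu^2)$. This gives $\sum_t\|e_t\|_\pi^2\le2\sum_ty_t^2+64\bar\nu^2\Lambda$. Since $\bar\nu^2\Lambda\le\bar\nu^2/\alpha\le T\epsilon^2/K$, (8) follows from (7).

**Markovian sampling.** Let $X_t=e_t(x_{t+\tau})^2\mathbf 1\{t<t_1\}/(16\bar\nu^2)\in[0,1]$. It is known at time $t+\tau$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E_t\exp(\frac12\mathbb E_tX_t-X_t)\le1$. So the sum of $\frac12\mathbb E_tX_t-X_t$ over each residue class modulo $\tau$ has exponential moment at most 1.

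Apply (J) to these $\tau$ sums, use the mixing condition, and bound the last $\tau$ errors by $16\bar\nu^2$ each. This gives
$$\sum_{t<T}\|e_t\|_\pi^2\le2\sum_{t<T-\tau}e_t(x_{t+\tau})^2+C\bar\nu^2\tau\Lambda+16c\epsilon^2T .$$
Here $\bar\nu^2\tau\Lambda\le\bar\nu^2/\alpha\le T\epsilon^2/K$.

Put $M_t=\sum_{j=t}^{t+\tau-1}\xi_j\nabla Q_j(x_j)$. The Lipschitz property gives
$$|e_t(x_{t+\tau})|\le|y_{t+\tau}|+\alpha\|M_t\|+\alpha\sum_{j=t}^{t+\tau-1}|b_j| .$$
Since $\alpha\tau\le1$, the squares of the first and third terms sum to at most the left side of (7). By (P), $\mathbb E\exp(\|M_t\|^2/(6\tau B^2))\le2$. So (J) gives $\alpha^2\sum_t\|M_t\|^2\le12\alpha^2\tau B^2\Lambda T\le12c\epsilon^2T$. This proves (8).

**The output.** By Lemma 1(b), $Q(x;W)$ is within $\rho(x)$ of an affine function of $W$ on a ball containing all iterates. Hence $|\overline Q_T-T^{-1}\sum_{t<T}Q_t|\le2\rho$. With (3) and (8),
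$$\|\overline Q_T-V\|_\pi^2\le C(K^{-1}+c)\epsilon^2 .$$
Choose $K$ large and then $c$ small. Theorem 1 follows. ∎

## VI. Conclusion

Projection-free Neural TD attains the optimal dimension-free sample complexity on the class of [1], and a smaller exponent in each fixed dimension. The advantage of max-norm regularization lies in the width, and a larger initialization recovers it. We leave open the best width for the rate in Theorem 2, and whether much longer training overcomes Theorem 5.

## Appendix A. Proofs of Section V

### Proof of Lemma 1

Take $\rho(0)=0$ and fix $x\ne0$. Define
$$g_i=\frac{w_i^\top x}{\|x\|},\quad s=\Big(\frac{\bar\nu^2}{\kappa^2m}\Big)^{1/3},\quad N(x)=\#\{i:|g_i|\le s\},\quad Z(x)=V(x)-\nabla Q_0(x)^\top\overline W .$$

Let $I$ be the set of neurons whose activation at $x$ differs between $W$ and $W(0)$. For $i\in I$, both $\kappa|g_i|$ and $|W_i^\top x|$ are at most $\|W_i-W_i(0)\|$. Since $\|W-W(0)\|\le3\bar\nu$,
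$$\frac{|I|}m\le\frac{N(x)}m+\frac{9\bar\nu^2}{\kappa^2s^2m}=\frac{N(x)}m+9s .$$

Put $G=\nabla Q(x;W)-\nabla Q_0(x)$, so that $\|G\|\le\sqrt{|I|/m}$. We have
$$|G^\top W|,\ |G^\top W(0)|\le\frac1{\sqrt m}\sum_{i\in I}\|W_i-W_i(0)\|,\qquad |G^\top(\overline W-W(0))|\le\frac{\bar\nu|I|}m.\tag{9}$$
By Cauchy–Schwarz, the first bound is at most $3\bar\nu\sqrt{|I|/m}$.

Homogeneity gives $Q(x;W)=\nabla Q(x;W)^\top W$. So the left sides of (a) and (b) equal $|G^\top\overline W-Z|$ and $|G^\top W-Z|$. Thus (a)–(c) hold with
$$\rho=|Z|+4\bar\nu\sqrt{N/m+9s}.$$

Since $\nabla Q_0(x)^\top W(0)=0$, the variable $-Z(x)$ is the centered mean of $m/2$ independent variables in $[-\bar\nu,\bar\nu]$. It is sub-Gaussian with variance proxy $2\bar\nu^2/m$, so $\mathbb E\exp(mZ^2/(8\bar\nu^2))\le\sqrt2$. Also, $N/2$ is binomial with $m/2$ trials and success probability at most $s$, so $\mathbb E\exp(N/2-ms)\le1$.

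Condition on the data, which are independent of the initialization. Apply (J) to both families, averaging $x$ over $\frac12\pi+\frac1{2T}\sum_{t<T}\delta_{x_t}$. This yields (3). ∎

### Proof of Lemma 3

Let $U=B-V\in[0,B]$ and $\mu_t=\gamma PU(x_t)\in[0,B]$. The Bellman equation and $r\ge0$ give $\mu_t\ge U(x_t)-(1-\gamma)B$. Squaring $\mu_t-\xi_t=\gamma U(x_t')$ therefore gives
$$\xi_t^2\le U(x_t')^2-U(x_t)^2+2(1-\gamma)B^2+2\mu_t\xi_t.\tag{10}$$

Put $s_t=\mathbb E_t\xi_t^2$. Under independent sampling, taking expectations in (10) gives $s_t\le2(1-\gamma)B^2$.

Under Markovian sampling, (10) telescopes to
$$\sum_{t<T}s_t\le B^2+2(1-\gamma)B^2T+\sum_{t<T}(s_t-\xi_t^2+2\mu_t\xi_t).$$
The last summands are martingale differences bounded by $3B^2$, with conditional variance at most $9B^2s_t$. By (F) with $\lambda=1/(18B^2)$, we get $\sum_ts_t\le C(1-\gamma)B^2T$.

In both models, (F) with $\lambda=B^{-2}$ gives $\sum_t\xi_t^2\le2\sum_ts_t+B^2\Lambda$. ∎

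## Appendix B. Proof of Theorem 2

In this appendix, constants may depend on $d,\gamma,\bar\nu,\delta$. For sufficiently large constants $C_2,C_3,C_4$, take
$$S=C_2\epsilon^{-2},\qquad T=\lceil C_3S^{2-1/d}\log S\rceil,\qquad\alpha=S/T,\qquad m\ge C_4S^6 .$$
The constants $C$ below do not depend on $C_2,C_3,C_4$.

Let $\varphi=\nabla Q_0$. Averaging over a stationary pair $(x,x')$, define
$$\Sigma=\mathbb E\,\varphi(x)\varphi(x)^\top\preceq I,\qquad A=\mathbb E\,\varphi(x)(\varphi(x)-\gamma\varphi(x'))^\top,\qquad F=I-\alpha A.$$
Write $\|u\|_\Sigma^2=u^\top\Sigma u$. Stationarity and Cauchy–Schwarz give
$$u^\top Au\ge(1-\gamma)\|u\|_\Sigma^2,\qquad|u^\top Au'|\le2\|u\|_\Sigma\|u'\|_\Sigma.\tag{11}$$

### A. Effective Dimension

Let $\lambda_k$ be the eigenvalues of $\Sigma$ in decreasing order, and let $\mathcal N=\sum_k\min\{1,S\lambda_k\}$. Take an $h$-net of the unit sphere with $h=S^{-1/d}$ and $k_0\le Ch^{1-d}$ points.

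For unit vectors $x,y$ at distance at most $h$, a Gaussian hyperplane separates them with probability at most $Ch$. So the mean of $\|\varphi(x)-\varphi(y)\|^2$ over the initialization is at most $Ch$.

The sum $\sum_{k>k_0}\lambda_k$ is at most the mean squared distance of $\varphi(x)$ from any subspace of dimension at most $k_0$. Use the span of $\varphi$ over the net, and note that $\varphi$ is positively homogeneous. By Markov's inequality, with probability at least $1-\delta/4$,
$$\mathcal N\le k_0+CSh\le CS^{1-1/d}.$$
Condition on such an initialization.

We may assume $\alpha\le(1-\gamma)/4$. Then (11) shows that $\|F\|\le1$. For $u_j=(F^\top)^ju$ and any $u'$, it also gives
$$\|u_{j+1}-u'\|^2\le\|u_j-u'\|^2-\alpha(1-\gamma)\|u_j\|_\Sigma^2+4\alpha\|u'\|_\Sigma\|u_j\|_\Sigma .$$
Sum this once with $u'=0$ and once with $u'=u$, using Cauchy–Schwarz in the second case. We get $\alpha\sum_{j<T}\|u_j\|_\Sigma^2\le C\min\{\|u\|^2,S\|u\|_\Sigma^2\}$. Summing over an eigenbasis of $\Sigma$ gives
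$$\alpha\sum_{j<T}\operatorname{tr}\big(F^j\Sigma(F^\top)^j\big)\le C\mathcal N.\tag{12}$$

### B. Stopping Time

Put $M_t=\big(\Delta_t\varphi(x_t)-\mathbb E_t[\Delta_t\varphi(x_t)]\big)\mathbf 1\{t<t_1\}$. Before $t_1$ we have $|\Delta_t|\le9\bar\nu$. Hence $\|M_t\|\le C$ and $\mathbb E_tM_tM_t^\top\preceq C\Sigma$. By Lemma 1(b) and (c), for $t<t_1$,
$$\theta_{t+1}=F\theta_t+\alpha M_t+\alpha\zeta_t,\qquad\|\zeta_t\|\le9\rho(x_t)+2\|\rho\|_\pi.\tag{13}$$
On the event (3), $\alpha\sum_{t<\min\{t_1,T\}}\|\zeta_t\|\le CSm^{-1/6}\le\bar\nu/2$.

For fixed $n\le T$, apply (P) to $\alpha\sum_{t<n}F^{n-1-t}M_t$. By (12) we may take $a=C\alpha$ and $b^2=C\alpha\mathcal N$. A union bound shows that all these sums have norm at most $\bar\nu/2$, except with probability $2TS^{-C_3/C}\le\delta/4$.

Unrolling (13) now gives $\|\theta_n\|\le2\bar\nu$ for $n\le\min\{t_1,T\}$. Hence $t_1>T$.

### C. Error Bound

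Let $\bar\theta$ and $\bar M$ be the averages over $t<T$, and let $\Sigma'=\Sigma+I/S$. Sum (13) and take the inner product with $\bar\theta$. Using (11) and $\|\bar\theta\|\le2\bar\nu$,
$$(1-\gamma)\|\bar\theta\|_\Sigma^2\le C/S+\|\bar\theta\|_{\Sigma'}\|\bar M\|_{\Sigma'^{-1}} .$$
Orthogonality of martingale differences gives $\mathbb E\|\bar M\|_{\Sigma'^{-1}}^2\le C\mathcal N/T\le C/S$. By Markov's inequality, $\|\bar M\|_{\Sigma'^{-1}}^2\le C/S$ except with probability $\delta/4$.

Since $\|\bar\theta\|_{\Sigma'}^2\le\|\bar\theta\|_\Sigma^2+C/S$, we obtain $\|\bar\theta\|_\Sigma^2\le C/S$. By Lemma 1(b),
$$\|\overline Q_T-V\|_\pi\le\|\bar\theta\|_\Sigma+\|\rho\|_\pi\le CS^{-1/2}\le\epsilon.\qquad∎$$

## Appendix C. Proof of Theorem 3

The constraint set is convex and contains $\overline W$. So projection does not increase $\|\theta_t\|$, and $\widehat W$ is feasible.

On this set, an activation can change only if $|g_i|\le s:=\bar\nu/\sqrt m$. Define $N$ with this $s$. By (9), Lemma 1(a) and (b) hold on the set with $\rho=|Z|+2\bar\nu N/m$.

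The variable $N/m$ is an average of $m/2$ independent variables in $[0,1]$ with mean at most $s$. Treating its centered part as we treated $Z$ bounds the left side of (3) by
$$C\bar\nu^2(\bar\nu^2+\Lambda)/m\le Cc(1-\gamma)\epsilon^2.$$
Steps 1–3 for independent sampling now apply unchanged. ∎

## Appendix D. Proof of Theorem 4

We use Assouad's method. Set
$$b=B/8,\qquad h=4\epsilon,\qquad n=\Big\lfloor\frac{\bar\nu^2}{32h^2}\Big\rfloor\ge1,\qquad\zeta=\frac{2(1+\gamma)^2h}{\gamma b}\le\frac{288\epsilon}B\le\frac12 .$$

**The problems.** The states are $G$, $O$ and $(j,\pm)$ for $1\le j\le n$. For $\omega\in\{\pm1\}^n$, let $P=\gamma I+(1-\gamma)J$, where $J$ acts as follows.

- From $G$ or $O$, it moves to a uniformly chosen $(j,\pm)$.
- From $(j,\pm)$, it moves to $G$ with probability $(1\pm\omega_j\zeta)/2$, and otherwise to $O$.

For every $\omega$ the chain is ergodic, with $\pi(G)=\pi(O)=1/4$ and $\pi(j,\pm)=1/(4n)$. Under Markovian sampling, start it from $\pi$.

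Let $r=(1-\gamma)b\mathbf 1_G\in[0,1]$. Then $0\le V\le b$ and $(1+\gamma)V=b\mathbf 1_G+\gamma JV$. It follows that $V(G)-V(O)=b/(1+\gamma)$ and $V(j,\pm)=V_0\pm\omega_jh$ for some $V_0\in[0,b]$.

Represent state $s$ by $x=(\mathbf e_s,1)/\sqrt2\in\mathbb R^{2n+3}$, where $\mathbf e_s$ is a standard basis vector. Then $V(x)=\vartheta^\top x$ with $\vartheta=\sqrt2\big((V(s)-V_0)_s,V_0\big)$. Assumption 2 holds with $v\equiv2\vartheta$, because $\|v\|^2\le24b^2+16nh^2\le\bar\nu^2$.

**Testing.** By the chain rule, in either model, flipping one $\omega_j$ changes the law of the data by Kullback–Leibler divergence
$$T\,\frac{1-\gamma}{2n}\,\zeta\log\frac{1+\zeta}{1-\zeta}\le\frac{3T(1-\gamma)\zeta^2}{2n}\le\frac1{50},$$
provided $c_0$ is small. By Pinsker's inequality, the total variation distance is at most $1/10$.

Draw $\omega$ uniformly, and estimate $\omega_j$ by the sign of $\widehat V(j,+)-\widehat V(j,-)$. The fraction $f$ of wrong signs has mean at least $0.45$, so $\mathbb P(f>1/8)>1/3$. Each wrong sign contributes at least $2h^2/(4n)$ to the squared error. Hence $\|\widehat V-V\|_\pi^2\ge8\epsilon^2f$, and some $\omega$ satisfies the claim. ∎

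## Appendix E. Proof of Theorem 5

Two nearly parallel states have equal values. A slowly learned third state temporarily gives them different TD targets. This pushes out the neurons that distinguish the two states, and too few return to undo the damage.

All asymptotic notation refers to $m\to\infty$ and is uniform in $\epsilon$, $\alpha$, time and the neuron. Put
$$L=\log m,\quad\eta=m^{-1/2},\quad H=\epsilon L^3,\quad\ell=\frac{\sqrt{\eta H}}L,\quad\omega=\eta HL^2,\quad T_*=\Big\lfloor\frac1{\alpha\eta HL}\Big\rfloor .$$
Thus $T_*$ is the horizon in the theorem. The hypothesis reads $\eta L^3\le H\le m^{-1/6}$, which implies
$$\eta m\ell^2=\epsilon L=H/L^2,\qquad\eta/H\ge\ell L,\qquad\omega/\ell\le L^3m^{-1/3},\qquad m\ell\ge\sqrt m.\tag{14}$$

The states are
$$x_\pm=(\pm\ell,\sqrt{1-\ell^2},0),\qquad z=(0,0,H).$$
The chain stays put with probability $1/2$ and otherwise follows the cycle $x_+\to x_-\to z\to x_+$. So $\pi$ is uniform.

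Let $r\equiv H/3$. Then $V\equiv H=\vartheta^\top x$ with $\vartheta=(0,H/\sqrt{1-\ell^2},1)$. Assumption 2 holds with $v\equiv2\vartheta$ for large $m$. Rotating $\vartheta$ onto the last axis gives the states a common bias coordinate without changing the law of the error.

### A. Initialization

Let $p_i=W_i^\top x_+$, $q_i=W_i^\top x_-$ and $\beta_i=p_i-q_i$. Classify the neurons by their values at time 0:

- *bulk:* $\min\{p_i,q_i\}>7\eta H$;
- *dead:* $\max\{p_i,q_i\}<0$;
- $I_+$: $p_i>\omega$ and $q_i<-\omega$;
- $I_-$: $q_i>\omega$ and $p_i<-\omega$;
- $I_0$: all others, which have $\min\{|p_i|,|q_i|\}\le\omega$.

Each class is a union of symmetric pairs. Once $p_i$ and $q_i$ are both negative, they never change again.

Write $(g_1,g_2,g_3)$ for a neuron's initial weights. The signs of $p_i(0)$ and $q_i(0)$ differ when $|g_2|\sqrt{1-\ell^2}<\ell|g_1|$, and $\beta_i(0)=2\ell g_1$. Hence $\mathbb E[|\beta_i(0)|^k;\,i\in I_\pm]\asymp\ell^{k+1}$ for $k=0,1,2$. For the lower bound, use the event $\pm g_1\in[1,2]$, $|g_2|\le\ell/2$.

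By the inequalities of Chebyshev and Markov and a Gaussian tail bound, the following hold with probability $1-o(1)$. There are $(\frac12+o(1))m$ bulk neurons, and
$$|I_\pm|=O(m\ell),\quad\sum_{i\in I_\pm}|\beta_i(0)|\asymp m\ell^2,\quad|I_0|\le m\omega L,\quad\max_i|\beta_i(0)|=O(\ell\sqrt L).\tag{15}$$
Likewise, $W_i(0)^\top z$ exceeds $7\eta H$ for $(\frac12+o(1))m$ neurons and lies in $[0,7\eta H]$ for $o(m)$ neurons.

### B. Evolution of the Outputs

Let $\Delta_t^+,\Delta_t^-,\Delta_t^z$ be $\Delta_t$ times the indicator that $x_t$ equals $x_+,x_-,z$, respectively. Define
$$u_t=\alpha\sum_{j<t}(\Delta_j^++\Delta_j^-),\qquad u_t'=\alpha H^2\sum_{j<t}\Delta_j^z .$$
Let $t_*$ be the first time that $\max\{|u_t|,|u_t'|\}>5H$ or $\max_x|e_t(x)|>2H$, capped at $T_*$. Since $V$ is constant, $\xi_t=0$. So for $t<t_*$ we have $|\Delta_t|\le4H$ and
$$\mathbb E_t\Delta_t^x=\tfrac19\big(e_t(\mathrm{next}(x))-2e_t(x)\big),\tag{16}$$
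where $\mathrm{next}(x)$ is the successor of $x$ in the cycle.

**Noise.** Let $\iota=L^{-1/4}$. Let $\chi_j$ be either $1$ or $\mathbf 1\{q_i(j)<0\}$ for some $i$. Apply (F) from every starting time, with $\lambda=\iota/(16H)$ and $u=\iota^2/(16\alpha)$. For all states $x$, all such $\chi$ and all $s<t\le t_*$,
$$\Big|\alpha\sum_{j=s}^{t-1}\chi_j(\Delta_j^x-\mathbb E_j\Delta_j^x)\Big|\le\iota H\Big(1+\alpha\sum_{j=s}^{t-1}\chi_j\Big).\tag{17}$$
The failure probability is at most $Cm^2\alpha^{-1}\exp(-1/(16\alpha\sqrt L))$, which is $o(1)$ because $\alpha\le L^{-2}$. The rest of the proof is deterministic.

**Neuron updates.** We have $x_+^\top x_-=1-2\ell^2$. So up to time $t_*$, both $p_i$ and $q_i$ have increments
$$\alpha\eta a_i\big(\Delta_t^+\mathbf 1\{p_i\ge0\}+\Delta_t^-\mathbf 1\{q_i\ge0\}\big),\tag{18}$$
with a total error of at most $8\ell^2/L=o(\eta H)$ over the whole run. In particular,
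$$\beta_i(t)=\beta_i(0)+O(\ell^2/L).\tag{19}$$

While a neuron is active at both $x_\pm$, its $p_i$ and $q_i$ follow the increments of $\eta a_iu_t$, and $|u_t|\le6H$. So bulk neurons stay active at both states.

For the same reason, neurons in $I_+\cup I_-\cup I_0$ keep $\min\{p_i,q_i\}\le C\eta H$. Their values $\sigma(p_i),\sigma(q_i)$ are therefore $O(\ell\sqrt L)$. By (14) and (15), they contribute $O(\eta m\ell^2\sqrt L)=o(H)$ to $Q_t(x_\pm)$.

At $z$, a preactivation follows the increments of $\eta a_iu_t'$ until it becomes negative, and then it freezes. Those starting above $7\eta H$ stay active, and those starting in $[0,7\eta H]$ contribute $o(H)$ in total.

Initial outputs cancel in pairs. Hence, with $g_t=u_t/2-H$ and $f_t=u_t'/2-H$,
$$e_t(x_\pm)=g_t+o(H),\qquad e_t(z)=f_t+o(H)\qquad(t\le t_*).$$

**Solving the recursion.** Set $k_t=g_t-f_t/3$. By (16) and (17),
$$k_{t+1}=(1-\tfrac\alpha6)k_t+\alpha\varepsilon_t,\qquad f_{t+1}=(1-\tfrac5{54}\alpha H^2)f_t+\alpha H^2\big(\tfrac1{18}k_t+\varepsilon_t'\big).$$
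Both error sequences satisfy $|\alpha\sum_{j=s}^{t-1}\varepsilon_j|\le a(1+\alpha(t-s))$ with $a=o(H)$. For such a sequence and $0<\lambda\le1$, summation by parts gives
$$\Big|\alpha\lambda\sum_{j<t}(1-\alpha\lambda)^{t-1-j}\varepsilon_j\Big|\le2a.$$
Therefore, with $\psi_t=(1-\frac5{54}\alpha H^2)^t$,
$$k_t=-\tfrac23H(1-\tfrac\alpha6)^t+o(H),\qquad f_t=-H\psi_t+o(H).\tag{20}$$
The transient in $k_t$ contributes only $O(H^3)$ to $f_t$. These estimates hold at $t_*$ and lie strictly inside the stopping thresholds. Hence $t_*=T_*$.

### C. Evolution of the Neurons

Define
$$n_0=\lceil L/\alpha\rceil,\qquad n_1=\lceil L^{-1/4}/(\alpha H^2)\rceil,\qquad n_2=\lceil1/(\alpha H^2)\rceil\le T_*.$$
Before $n_0$, preactivations move by $O(\eta HL)<\omega/2$. For $t\ge n_0$, (16) and (20) give
$$u_t=2H-\tfrac23H\psi_t+o(H),\qquad\mathbb E_t\Delta_t^\pm=\pm\tfrac1{27}H\psi_t+o(H).\tag{21}$$
Since $\psi_t\ge0.9$ up to $n_2$, (17) gives
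$$\pm\alpha\sum_{j=s}^{t-1}\chi_j\Delta_j^\pm\ge\frac{\alpha H}{50}\sum_{j=s}^{t-1}\chi_j-\iota H\qquad(n_0\le s<t\le n_2).\tag{22}$$
By (14), $\eta\alpha H(n_1-n_0)\ge\frac12\ell L^{3/4}$. So the drift accumulated by time $n_1$ is much larger than $\max_i|\beta_i|$.

**Claim 1.** If $i\in I_+$ and $a_i=-1$, or if $i\in I_-$ and $a_i=1$, then $p_i,q_i<0$ from time $n_1$ onward. The initially negative preactivation is negative at all times.

*Proof.* Consider the first case. At $n_0$ we have $q_i<-\omega/2$. By (18) and (22), while $p_i\ge0>q_i$, neither rises by more than $o(\eta H)$, and both drift down by at least $\eta\alpha H/50$ per step. So $q_i$ stays negative, and $p_i$ becomes negative by $n_1$. Both then freeze. The second case is identical with $\Delta^-$ in place of $-\Delta^+$. ∎

**Claim 2.** If $i\in I_+$ and $a_i=1$, then $p_i>0$ at all times, and $q_i\ge-o(\eta H)$ on $[n_1,T_*]$.

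*Proof.* Consider a maximal interval within $[n_0,n_2]$ on which $q_i<0$. It starts either at $n_0$ or with $q_i\ge-4\alpha\eta H$. In both cases $p_i>\omega/2$ at its start, because $\beta_i>\omega$.

By (18) and (22), during the interval neither preactivation falls more than $o(\eta H)$ below its starting value, and both drift upward. So $p_i$ stays positive, the first interval ends by $n_1$, and $q_i\ge-o(\eta H)$ on $[n_1,n_2]$.

Now apply (22) with $\chi_j=\mathbf 1\{q_i(j)<0\}$. With (18) and (21),
$$\begin{aligned}q_i(n_2)&=q_i(n_1)+\eta(u_{n_2}-u_{n_1})-\eta\alpha\sum_{j=n_1}^{n_2-1}\chi_j\Delta_j^-+o(\eta H)\\&\ge\eta H\big(\tfrac23(1-e^{-5/54})-o(1)\big)\ge\eta H/20 .\end{aligned}$$
For $t\ge n_2$, (21) gives $u_t\ge u_{n_2}-o(H)$. By (18) and induction, the neuron stays active at both states until $T_*$. ∎

### D. Error Bound

Fix $T\le T_*$.

**Case 1: $\alpha T\le1/(8H^2)$.** Each $W_i^\top z$ has moved by at most $4\alpha T\eta H^3\le\eta H/2$. Thus $|\overline Q_T(z)|\le H/2$, and the error is at least $H/(2\sqrt3)>\epsilon$.

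**Case 2: $\alpha T>1/(8H^2)$.** Now $n_1/T=o(1)$. With hats denoting averages over $t<T$,
$$\overline Q_T(x_+)-\overline Q_T(x_-)=\eta\sum_ia_ih_i,\qquad h_i=\sigma(\hat p_i)-\sigma(\hat q_i).$$
Each $h_i$ lies between $0$ and $\hat\beta_i$. We treat the classes in turn, using (14), (15) and (19).

- Initially dead neurons contribute zero.
- Bulk neurons have $h_i=\hat\beta_i$. Their initial values cancel in pairs, leaving $O(\eta m\ell^2/L)=o(\epsilon L)$.
- The class $I_0$ contributes $O(\eta m\omega\ell L^{3/2})=o(\epsilon L)$.
- For a neuron in Claim 1, the positive preactivation is at most $2|\beta_i(0)|$ before $n_1$ and is negative afterwards. Hence $|h_i|=o(1)|\beta_i(0)|$.
- For a neuron in Claim 2, $q_i\ge-2\beta_i(0)$ before $n_1$. Hence $\hat q_i\ge-o(1)\beta_i(0)$, and $h_i\ge(1-o(1))\beta_i(0)$.
- For $i\in I_-$ with $a_i=-1$, we have $\hat\beta_i<0$, so $a_ih_i\ge0$.

The neurons of Claim 2 comprise one member of each pair in $I_+$. So by (14) and (15),
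$$\overline Q_T(x_+)-\overline Q_T(x_-)\ge\epsilon L/C .$$
Since $V(x_+)=V(x_-)$, we conclude that $\|\overline Q_T-V\|_\pi\ge\epsilon L/(\sqrt6\,C)>\epsilon$ for large $m$. ∎
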